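# Enforcing Nonblocking Return to the Initial Marking Is 2EXPTIME-Complete for Petri Nets With Free Uncontrollable Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonblocking supervisors for Petri nets that need not be bounded, when the only final marking is the initial one. All transitions are observed. Uncontrollable transitions are assumed to be *free*: each is enabled whenever a transition sharing an input place with it is enabled. We prove that the existence of a supervisor is decidable and 2EXPTIME-complete, and we compute the maximally permissive supervisor from the net structure alone. Existence remains 2EXPTIME-complete when prescribed transitions must be live and, if the uncontrollable subnet is acyclic, when the closed loop must also be bounded. The main step is a doubly exponential bound on the tokens that a supervisor must hold in reserve before it permits a firing. The problem becomes undecidable with two uncontrollable transitions that are not free, and also with a final marking different from the initial one.

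## I. Introduction

A supervisor is *nonblocking* if every behavior that it permits can be continued to a final state [1]. For a finite plant, the maximally permissive nonblocking supervisor is obtained by deleting states until nothing changes. For a Petri net, this computation depends on the number of tokens and must be repeated whenever the initial marking changes. It is not available for unbounded nets.

Gu, Ma, Li and Giua [2] verify nonblockingness of a bounded net on a *minimax basis reachability graph*, which stores only part of the state space; see also [3]. They name two tasks for future work: unbounded nets, and the enforcement of nonblockingness by a supervisor. Verification for unbounded nets with semilinear final sets has since been shown Ackermann-complete by Jančar and Leroux [4]. We consider enforcement, for bounded and unbounded nets alike.

We take the final set of the running example of [2], namely $\mathcal M_F=\{M_0\}$. This is the specification of a plant that works in cycles, and a closed loop that meets it is called *reversible*.

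Earlier work on enforcement includes the language-based study [5], the theory of regions for a finite state space [6], and a structural procedure for liveness that is not guaranteed to terminate [7]. Sreenivas proved that enforceability of liveness is undecidable in general [8] and decidable for free-choice nets [9]. Our assumption on uncontrollable transitions is essentially the one under which [10] extends the latter result. It holds in every free-choice net, and in every net whose uncontrollable transitions each consume a single token.

These positive results for unbounded nets use the fact that additional tokens cannot hurt the objective. The same is true of results on energy games [11], [12] and on Markov decision processes with counters [13]. Return to $M_0$ is different, since every surplus token must be removed again, and exact targets usually make games with counters undecidable [14], [15]. Quasi-static scheduling has a related requirement of cyclic operation under uncontrollable choices; structural tests for it are given in [16].

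The closest result is due to Leroux [17]. He bounds the minimal markings at which a firing can be undone, which settles our problem when all transitions are controllable. In that case, any cycle of the reachability graph is an acceptable behavior. With uncontrollable transitions, the plant may leave the cycle. Each departure needs its own way back, from which the plant may depart again. Our task is to bound the tokens required by this whole system of return paths.

The contribution has three parts.

- For nets with free uncontrollable transitions, we describe the maximally permissive reversible supervisor by finitely many minimal markings and prove a doubly exponential bound on them (Theorems 1 and 2).
- For these nets, we show that enforcing reversibility is 2EXPTIME-complete, with or without liveness. If the uncontrollable subnet is acyclic, boundedness can be required as well (Theorems 3 and 4).
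- We show that neither freeness nor the choice $\mathcal M_F=\{M_0\}$ can be dropped (Theorem 5).

Section II gives definitions and three known bounds. Section III illustrates the difficulty. Section IV describes the supervisor, and Section V proves the bound. Section VI gives the algorithm and the hardness results. A case study, a discussion and conclusions follow in Sections VII–IX.

## II. Preliminaries

### A. Petri Nets and Supervisors

Let $N=(P,T,Pre,Post)$ be a Petri net with $m\ge1$ places. We write $C_t=Post(\cdot,t)-Pre(\cdot,t)$ for the effect of $t$, and ${}^\bullet t$ for its set of input places. A transition is sometimes displayed as a rule, such as $p_2+p_3\to2p_1$. Numbers are encoded in binary.

Vectors are compared componentwise, $\|\cdot\|$ is the maximum norm, and ${\uparrow}G=G+\mathbb N^P$. Each occurrence of $\mathrm{poly}(m)$ denotes a polynomial with absolute coefficients.

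The set $T$ is partitioned into controllable transitions $T_c$ and uncontrollable transitions $T_u$.

**Definition 1.** A *supervisor* is a map $S:T^*\to2^T$ with $T_u\subseteq S(\sigma)$ for all $\sigma$. The closed-loop language $L(S,M_0)$ is the least set that contains the empty sequence and contains $\sigma t$ whenever it contains $\sigma$, $M_0[\sigma t\rangle$, and $t\in S(\sigma)$. At $M_0$, the supervisor is

- *nonblocking* for $\mathcal M_F$ if every closed-loop sequence has a closed-loop extension reaching $\mathcal M_F$;
- *reversible* if it is nonblocking for $\{M_0\}$;
- *$T'$-live*, where $T'\subseteq T$, if every closed-loop sequence can be continued in the closed loop so as to fire any given $t\in T'$;
- *bounded* if the closed loop reaches finitely many markings. □

A supervisor may use the whole history and need not be computable.

**Definition 2.** A transition $u$ is *free* if ${}^\bullet u\ne\emptyset$ and, for every $t\in T$,
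$${}^\bullet u\cap{}^\bullet t\ne\emptyset\ \Longrightarrow\ Pre(\cdot,u)\le Pre(\cdot,t).\qquad\square$$

A source transition can be made free by giving it a private marked self-loop place. No restriction is placed on controllable transitions.

### B. Known Bounds

**Proposition 1** (Leroux [18]; see also [19, Remark 12]). Consider a net with $m$ places and arc weights at most $w\ge2$. If $x$ and $y$ are reachable from each other, then $y$ is reachable from $x$ in at most $w^{2^{\mathrm{poly}(m)}}\|x-y\|$ firings. □

**Proposition 2** (Rackoff [20]). In such a net, if a marking of norm at most $w$ can be covered from $x$, then it can be covered in at most $w^{2^{\mathrm{poly}(m)}}$ firings. The bound is independent of $x$. □

A *bounding game* is played on a finite directed graph without dead ends, whose edges have weights in $\mathbb Z^d$. Each vertex belongs to Player 1 or Player 2, and its owner selects the next edge. Player 1 wins a play if the total weights of its finite prefixes form a bounded set.

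**Proposition 3** (Jurdziński, Lazić and Schmitz [11, Lemma 3.1]). Suppose that the graph has $n$ vertices and weights of norm at most $w\ge1$. If Player 1 wins from a vertex, then she has a strategy from it that keeps the norm of the total weight at most $(4nw)^{2(d+2)^3}$. □

## III. State Deletion and Reversibility

The following example shows that deleting states need not terminate when all initial markings are treated together.

**Example 1.** Places $p_1,p_2,p_3$ hold idle, working and failed units. The transitions are
$$t_1:p_1\to p_2,\qquad u:p_2\to p_3,\qquad t_2:p_2+p_3\to2p_1.$$
Only the failure $u$ is uncontrollable. Let $M_0=\lambda p_1$ with $\lambda\ge2$. The only blocking marking of the unsupervised net is $\lambda p_3$.

Nevertheless, no reversible supervisor permits $t_1$. Otherwise, take a closed-loop sequence that maximizes the number of tokens in $p_3$. This number is positive. Place $p_2$ is then empty, and $t_1$ must be disabled, since $t_1u$ would exceed the maximum. The closed loop is stuck outside $M_0$.

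The classical iteration deletes the layers $M(p_1)=0,1,2,\ldots$ in successive rounds. On the whole of $\mathbb N^3$, it never stops. □

An algorithm must therefore distinguish a large reserve that suffices from the situation in which no reserve suffices.

## IV. Reversible Guards

### A. Action Systems

We first consider a simpler model, in which a choice is resolved only when the controller attempts an action. This is the convention of quasi-static scheduling [16]. Section IV-B shows that it loses nothing for free transitions.

**Definition 3.** An *action system* on $P$ has finitely many actions. Each action $t$ has a vector $pre_t\in\mathbb N^P$ and a finite nonempty set of *outcomes* $O_t\subseteq\mathbb Z^P$, with $pre_t+o\ge0$ for all $o\in O_t$. We let $\nu\ge2$ bound the number of actions and all the numbers $|O_t|$, $\|pre_t\|$ and $\|o\|$. □

**Definition 4.** A *guard family* $V$ assigns to each action a set $V_t\subseteq{\uparrow}\{pre_t\}$. A *$V$-step* leads from $x\in V_t$ to $x+o$, where $o\in O_t$. A *$V$-path* is a finite sequence of such steps. The family is *reversible* if, for all $t$, $x\in V_t$ and $o\in O_t$, some $V$-path leads from $x+o$ to $x$. The union of all reversible families is denoted by $U$. □

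**Proposition 4.** The family $U$ is reversible, and every $U_t$ is upward closed.

*Proof:* A union of reversible families is reversible. If $V$ is reversible and $s\in\mathbb N^P$, then so is the family $(V_t+s)_t$. ∎

Reachability by $U$-paths is thus an equivalence relation $\sim$, whose classes we denote by $[x]$. By Dickson's lemma, each $U_t$ has finitely many minimal elements.

**Definition 5.** Let $E\subseteq\mathbb N^P$. An action $t$ is *safe* at $x\in E$ if $x\ge pre_t$ and $x+O_t\subseteq E$. The set $E$ is a *component* if it is strongly connected by the steps of safe actions. □

This is the notion of an end component of a Markov decision process [21]. The safe actions of a component form a reversible family, so a component lies in one class. Conversely, every class is a component.

### B. The Maximally Permissive Supervisor

Suppose that all uncontrollable transitions of $N$ are free. The action system of $N$ has the actions $t\in T$, with
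$$\Gamma(t)=\{t\}\cup\{u\in T_u\mid{}^\bullet u\cap{}^\bullet t\ne\emptyset\},$$
$$pre_t=Pre(\cdot,t),\qquad O_t=\{C_r\mid r\in\Gamma(t)\}.$$
By freeness, $Pre(\cdot,r)\le Pre(\cdot,t)$ for all $r\in\Gamma(t)$.

**Lemma 1.** Let $E$ be a component containing $M_0$, in which every uncontrollable transition enabled at $M_0$ is safe at $M_0$. Then the set $\widehat E$ of markings reachable from $E$ by sequences in $T_u^*$ is a component.

*Proof:* Fix $u\in T_u$. We show that
$$E'=E\cup\{M+C_s\mid M\in E\text{ enables }u,\ s\in\Gamma(u)\}$$
is a component. Repeating this for all $u\in T_u$ in cyclic order gives an increasing sequence of components with union $\widehat E$, which proves the lemma.

We may assume that $u$ is enabled somewhere in $E$. By freeness, every $s\in\Gamma(u)$ has $Pre(\cdot,s)=Pre(\cdot,u)$. Say that $t$ *touches* $u$ if ${}^\bullet t\cap{}^\bullet u\ne\emptyset$. If it does, then $\Gamma(u)\subseteq\Gamma(t)$. If it does not, then no member of $\Gamma(t)$ consumes from ${}^\bullet u$.

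Some touching action is safe somewhere in $E$. Otherwise no safe step decreases a place of ${}^\bullet u$, and strong connectivity makes these places constant on $E$. Then $u$ is enabled at $M_0$, hence safe there, a contradiction.

Let $M\in E$ enable $u$, and let $s\in\Gamma(u)$. In $E'$, the action $u$ is safe at $M$, so $M+C_s$ is reachable from $E$.

For the way back, take a shortest safe path $M=M_1,\ldots,M_k$ in $E$ to a marking where a touching action is safe. Its actions $t_1,\ldots,t_{k-1}$ do not touch $u$. Hence each $M_i$ enables $u$, and $t_i$ is enabled at $M_i+C_s$. For $r\in\Gamma(t_i)$, the marking $M_i+C_r$ belongs to $E$ and enables $u$, so $M_i+C_s+C_r\in E'$. The path shifted by $C_s$ is therefore safe in $E'$. It ends at $M_k+C_s$, which belongs to $E$ because a touching action is safe at $M_k$. ∎

Let $S^*$ permit $t\in T_c$ exactly when the current marking belongs to $U_t$.

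**Theorem 1.** Suppose that all uncontrollable transitions are free. A reversible supervisor exists at $M_0$ if and only if
$$M_0\in U_u\quad\text{for every }u\in T_u\text{ enabled at }M_0.\tag{1}$$
In that case, $S^*$ is reversible and reaches exactly $[M_0]$. Moreover, $L(S,M_0)\subseteq L(S^*,M_0)$ for every reversible supervisor $S$.

*Proof:* (only if) Let $S$ be reversible, and put
$$V_t=\{M\mid M_0[\sigma\rangle M\text{ for some }\sigma t\in L(S,M_0)\}.\tag{2}$$
Every closed-loop sequence is a $V$-path. Take $M$ and $\sigma$ as in (2), and $r\in\Gamma(t)$. Then $\sigma r$ is a closed-loop sequence, because either $r=t$ or $r$ is enabled and uncontrollable. Thus a $V$-path leads from $M+C_r$ to $M_0$, and from there to $M$. Hence $V$ is reversible and $V\subseteq U$. This proves (1) and the inclusion of languages.

(if) Lemma 1 applies to $E=[M_0]$. Since a component lies in one class, $\widehat E=E$. The closed loop of $S^*$ therefore stays in $E$. Every $U$-step is a firing permitted by $S^*$. Hence every marking of $E$ is reached and can return to $M_0$. ∎

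Theorem 1 does not say how to find $U$. For that, we need a bound on its minimal elements.

## V. Bounding the Reversible Guards

This section concerns an arbitrary action system. As in Rackoff's method [20], we first give some places an unlimited supply of tokens and then withdraw the supply one place at a time. A game argument bounds the supply, but it disregards surplus tokens. Lemmas 6 and 7 recover the exact return.

### A. Plans With Small Credits

**Definition 6.** A *choice graph* of dimension $d$ has finitely many states, some of which are *targets*. Each state has a finite nonempty set of *moves*. Each move has a finite nonempty set of *outcomes* $(\delta,q')$, where $\delta\in\mathbb Z^d$ and $q'$ is a state.

A *plan* is a possibly infinite directed graph with the following properties.

- Each node $\pi$ carries a state, a move at that state, and a *credit* $v_\pi\in\mathbb N^d$.
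- The node has one arc for each outcome $(\delta,q')$ of its move. The arc leads to a node $\pi'$ with state $q'$ and $v_{\pi'}\le v_\pi+\delta$.
- From every node, a node with a target state is reachable. □

The next proof uses an extra coordinate as a timer, a known device for energy parity games [12].

**Lemma 2.** Suppose that a choice graph has at most $n$ outcomes in total, all of norm at most $n$. If a state $q$ occurs in a plan, then it occurs in a finite plan whose credits have norm at most $2(12n^2)^{2(d+3)^3}$.

*Proof:* We first make the plan finite. By Dickson's lemma, there is a finite set $\Pi_0$ of nodes such that every node has the same state as, and at least the credit of, a member of $\Pi_0$. Add a path to a target from each member. Redirect every arc leaving the resulting set to a suitable member of $\Pi_0$. This gives a finite plan $\Pi$ with a node $\pi_0$ of state $q$.

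Construct a bounding game of dimension $d+1$. For each state $r$, Player 1 owns vertices $r$ and $r^+$.

- At $r$, she may take a loop that decreases one of the first $d$ coordinates by one. Alternatively, she selects a move and nominates one of its outcomes, passing with weight zero to a vertex of Player 2.
- Player 2 selects an outcome $(\delta,r')$ of that move. If it is the nominated one and $r$ is not a target, play goes to $r'$ with weight $(\delta,-1)$. Otherwise it goes to $(r')^+$ with weight $(\delta,0)$.
- At $r^+$, Player 1 may take a loop that increases the last coordinate by one, or pass to $r$ with weight zero.

Player 1 wins from $q$ by following $\Pi$. At a non-target node, she nominates an arc that decreases the distance to the targets. At each node $\pi$, she lowers the first $d$ coordinates to $v_\pi-v_{\pi_0}$. At each vertex $r^+$, she restores the last coordinate to zero, so it never falls below $-|\Pi|$.

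By Proposition 3, she can keep the norm at most $K=(12n^2)^{2(d+3)^3}$. This is a safety objective on finitely many pairs of a vertex and a total weight. She can therefore use a strategy that depends only on that pair.

The nodes of the new plan are the reachable pairs at which this strategy selects a move. The credit is given by the first $d$ coordinates plus $K\mathbf 1$. The strategy takes only finitely many consecutive loops, so the play reaches a first node, of state $q$, and every outcome leads to a next node. The credit inequality holds by construction. Along nominated outcomes at non-target nodes, the last coordinate strictly decreases. A target is therefore reachable from every node. ∎

### B. Relaxing a Set of Places

For $I\subseteq P$, let $X_I$ be the set of integer vectors that are nonnegative outside $I$, and let $\mathbf 1_I$ be the indicator vector of $I$. Define
$$U_t^I=\{x\in X_I\mid x+k\mathbf 1_I\in U_t\text{ for some }k\in\mathbb N\}.$$
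This set is upward closed, and membership depends only on the entries outside $I$. An *$I$-step* leads from $x\in U_t^I$ to $x+o$, where $o\in O_t$. Every $U$-step is an $I$-step, and every $I$-step is a $J$-step when $J\supseteq I$.

An $I$-path becomes a $U$-path when shifted by $k\mathbf 1_I$ with $k$ large. Consequently, $I$-reachability is an equivalence relation $\sim_I$. It is preserved by adding a vector of $X_I$. In particular, for $\delta\in X_I$,
$$y\sim_Iy+\delta\ \text{ and }\ z\sim_Iy\quad\Longrightarrow\quad z\sim_Iz+\delta.\tag{3}$$

**Definition 7.** An integer $H$ *bounds* $I$ if, for all $t$ and $x\in U_t^I$, there is $g\in U_t$ with $\|g\|\le H$ and $g\le x$ outside $I$. □

Until the end of Lemma 7, fix $I$ and an integer $H\ge\nu$ that bounds every proper superset of $I$. Call a number or vector *small* if its norm is at most $H^{2^{\mathrm{poly}(m)}}$. We shall prove that a small number bounds $I$.

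**Lemma 3.** There is a small positive integer $c$ such that the following hold for every $J\supseteq I$.

(a) Let $J\ne I$, and let $x\in U_t^J$ satisfy $x\ge H$ on $J\setminus I$. Then $x\in U_t^I$. If $x\ge H$ on all of $J$, then $x\in U_t$.

(b) Truncating the entries outside $J$ at $H$ preserves membership in $U_t^J$.

(c) If $x\sim_Jy$, some $J$-path from $x$ to $y$ has at most $c\|x-y\|$ steps and stays within distance $c\|x-y\|$ of both ends.

(d) If $x\sim_Iy$ and $x\ge H+c\|x-y\|$ on $I\cup\{p\}$ for some $p\notin I$, then $x\sim y$.

*Proof:* Part (a) follows because $H$ bounds $J$ and $U_t$ is upward closed.

For (b), suppose that $x\in U_t^J$ and $x(p)>H$ for some $p\notin J$. Since $H$ bounds $J\cup\{p\}$, some $g\in U_t$ lies below the truncation of $x$ outside $J$.

For (c), form a Petri net with a transition $g\to g+o$ for every $t$, every $o\in O_t$, and every $g\in U_t^J$ that equals $\nu$ on $J$ and is at most $H$ elsewhere. Its weights are at most $2H$, and its firings are $J$-steps. By (b), every $J$-path becomes a firing sequence after a sufficiently large shift on $J$. Apply Proposition 1 and shift back. Multiplying the constant by $\nu$ gives the bound on distances.

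For (d), take the $I$-path given by (c), and apply (a) to each step with $J=I\cup\{p\}$. ∎

Let $\Lambda_J(x)$ be the set of vectors $\delta$ that vanish outside $J$ and satisfy $x\sim_Jx+\delta$. It is a group, and by (3) it depends only on the $\sim_J$-class of $x$. Put
$$\gamma(n)=m(m\nu n)^m.$$

**Lemma 4.** Suppose that the points of a $J$-path from $x$ to $y$ have at most $n$ different restrictions to $P\setminus J$. Then
$$y-x=e+h_1+\cdots+h_l,$$
where $\|e\|\le\nu n$, and the $h_i$ are elements of $\Lambda_J(x)$ that lie in one closed orthant and have norm at most $\gamma(n)$. If $x$ and $y$ agree outside $J$, we can take $e=0$.

*Proof:* Restrict the path to $P\setminus J$ and repeatedly cut out simple cycles. Let $e$ be the effect of the remaining simple path. Each cycle can be run from a point of the original path. Its effect therefore belongs to $\Lambda_J(x)$, and it has norm at most $\nu n$. Let $h$ be the sum of these effects. We may assume $h\ne0$.

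Choose cycle effects forming a basis of their linear span, and let $A$ be the matrix with these $\rho$ columns. Intersect the span with a closed orthant containing $h$. Each extreme ray of this cone is determined by $\rho-1$ independent equations $(Az)(p)=0$. By Cramer's rule, the ray contains a nonzero vector $Az$, with $z$ integral, whose nonzero entries are minors of $A$ up to sign. This vector belongs to $\Lambda_J(x)$ and has norm at most $(m\nu n)^m$.

By Carathéodory's theorem, $h=\sum_i\alpha_ia_i$ for at most $m$ such vectors $a_i$, with $\alpha_i\ge0$. Take $\lfloor\alpha_i\rfloor$ copies of each $a_i$, together with the remainder. The remainder belongs to $\Lambda_J(x)$, lies in the same orthant, and has norm at most $\gamma(n)$. ∎

Now fix an action $t_0$ and $x_0\in U_{t_0}^I$. By Lemma 3(b), we may assume that $\|x_0\|\le H$ and that $x_0$ vanishes on $I$. Let $E$ be its $\sim_I$-class.

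We write $\bar x$ for the restriction of $x$ to $P\setminus I$, and $(q,v)$ for the vector equal to $q$ outside $I$ and to $v$ on $I$. Put $q_0=\bar x_0$. An action $t$ is *allowed at* $q$ if $(q,0)\in U_t^I$. It suffices to find
$$\text{a small }x^*\in U_{t_0}\text{ with }\overline{x^*}=q_0.\tag{4}$$

The following alternative is obtained by the threshold argument of [17], [20].

**Lemma 5.** At least one of the following holds.

(i) The restrictions $\bar x$, for $x\in E$, are small.

(ii) There is a small $\Delta\in X_I$ with $\bar\Delta\ne0$ and $x_0\sim_Ix_0+\Delta$.

*Proof:* Set $\theta_0=H$ and
$$\theta_{k+1}=\theta_k+\nu\theta_k^m+c\,\gamma(\theta_k^m).$$
The numbers $\theta_0,\ldots,\theta_{m+1}$ are small. Choose $B\subseteq P\setminus I$ of least cardinality $k$ such that some $y\in E$ is at least $\theta_{k+1}$ outside $I\cup B$. The set $B=P\setminus I$ is a candidate. Put $J=P\setminus B$.

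We claim that every $z\sim_Jy$ has all its entries on $B$ below $\theta_k$. Otherwise take a shortest $J$-path from $y$ to a point with an entry at least $\theta_k$ at some $p\in B$. Its earlier restrictions to $B$ are distinct, so it has at most $\theta_k^m$ steps. It stays at least $\theta_k$ on $J\setminus I$, and is thus an $I$-path by Lemma 3(a). Its endpoint makes $B\setminus\{p\}$ a candidate, a contradiction.

If $J=I$, the claim gives (i). Otherwise apply Lemma 4 to a $J$-path from $x_0$ to $y$, with $n=\theta_k^m$. For every $p\in J\setminus I$,
$$\sum_ih_i(p)\ge\theta_{k+1}-H-\nu n>0.$$
Hence all $h_i$ are nonnegative outside $I$, and one of them, say $\Delta$, is nonzero there. Lemma 3(c) gives a $J$-path from $y$ to $y+\Delta$ within distance $c\gamma(n)$ of $y$. By Lemma 3(a), it is an $I$-path. Now (3) gives (ii). ∎

### C. Classes With Small Restrictions

In case (i), we require the plan to reach a point from which every short $I$-path can be followed. These paths will remove the surplus.

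**Lemma 6.** In case (i) of Lemma 5, statement (4) holds.

*Proof:* Let $Q=\{\bar x\mid x\in E\}$ and $L=2c\gamma(|Q|)$. Both $|Q|$ and $L$ are small. Some action is allowed at every $q\in Q$, since $t_0$ is allowed at $q_0$ and every point of $E$ has an $I$-path to $x_0$.

Define a choice graph of dimension $|I|$ on the states $(q,k)$, where $q\in Q$ and $0\le k\le L$.

- At $(q,0)$, each allowed action $t$ is a move, with outcomes $(o|_I,(q+\bar o,0))$ for $o\in O_t$.
- At $(q_0,0)$, an additional move has the single outcome $(0,(q_0,L))$.
- At $(q,k)$ with $k\ge1$, there is one move. Its outcomes are $(o|_I,(q+\bar o,k-1))$ for all allowed $t$ and all $o\in O_t$.

The only target is $(q_0,L)$.

*A plan exists.* Since $Q$ is finite, we can choose $z=(q_0,v)$ with $v$ so large that every $I$-path of at most $L$ steps from $z$ is a $U$-path. Use a node $(x,0)$ for each $x\in[z]$. For $k\ge1$, use a node $(x,k)$ for each $x$ reached from $z$ by $L-k$ $I$-steps. The node $(x,k)$ has state $(\bar x,k)$ and credit $x|_I$. At $(z,0)$, select the additional move. At any other $(x,0)$, select the first action of a shortest $U$-path to $z$. These choices define a plan.

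*A guard family.* By Lemma 2, there is a finite plan with small credits. Keep only one of its bottom strongly connected components. It contains a target node $\pi^*$.

For a node $\pi$ with state $(q,k)$, put $\mu(\pi)=(q,v_\pi+\nu\mathbf 1)$. Say that $\pi$ *uses* $t$ if $k=0$ and its move is $t$, or if $k\ge1$ and $t$ is allowed at $q$. Define
$$x^*=\mu(\pi^*),\qquad V_t={\uparrow}\{\mu(\pi)\mid\pi\text{ uses }t\}.$$
This is a guard family with $V_t\subseteq U_t^I$. The vector $x^*$ is small and belongs to $V_{t_0}$.

If $x\ge\mu(\pi)$ and $\pi$ uses $t$, then each $x+o$, with $o\in O_t$, dominates $\mu(\pi')$ for the corresponding successor $\pi'$. The additional move does not increase $\mu$. Thus every point $V$-reachable from $x^*$ dominates some $\mu(\pi)$. By following the plan to $\pi^*$, it has a $V$-path to $x^*+s$ for some $s\ge0$.

*Removing the surplus.* We have $x^*\sim_Ix^*+s$. Hence $\bar s=0$, since otherwise the restrictions $q_0+j\bar s$ would give infinitely many elements of $Q$. By Lemma 4, $s$ is a sum of vectors $h\in\Lambda_I(x^*)$ of norm at most $\gamma(|Q|)$. They lie in one orthant and their sum is nonnegative, so each is nonnegative.

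For each such $h$, Lemma 3(c) gives an $I$-path from $x^*$ through $x^*+h$ back to $x^*$, with at most $L$ steps. The plan follows this path from $\pi^*$ through the levels $L,L-1,\ldots$, so it is a $V$-path. Thus $x^*+h$ can return to $x^*$ in $V$. Since $V$ is upward closed, we can remove the summands of $s$ one at a time.

Every point $V$-reachable from $x^*$ can therefore return to $x^*$. The restriction of $V$ to these points is reversible, and $x^*\in U_{t_0}$. ∎

### D. Classes That Can Be Pumped

In case (ii), we require the plan to make one more place large. The hypothesis on proper supersets of $I$ will then provide the way back.

**Lemma 7.** In case (ii) of Lemma 5, statement (4) holds.

*Proof:* Choose $p_0\notin I$ with $\Delta(p_0)\ge1$. Put $D=c\|\Delta\|$ and $R=H+D$. Call a vector *far* if some entry outside $I$ is at least $R$, and *near* otherwise. Let $Q$ be the set of restrictions of near points of $E$. Then $q_0\in Q$ and $|Q|\le R^m$. By (3), some action is allowed at every $q\in Q$.

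Define a choice graph whose states are the elements of $Q$, the pairs $\langle q,t\rangle$ with $t$ allowed at $q$, and a target $\top$. At $q$, every allowed action is a move. At $\langle q,t\rangle$, the only move is $t$. An outcome $o$ has weight $o|_I$. It leads to $q+\bar o$ if this is near, and to $\top$ otherwise. The state $\top$ has a loop of weight zero.

*Plans exist.* Fix $\langle q,t\rangle$. By (3) and a large shift on $I$, there is $z\in U_t$ with $\bar z=q$ and $z\sim z+R\Delta$. In particular, $[z]$ contains a far point. Start with the move $t$ and credit $z|_I$. At each near $x\in[z]$, use credit $x|_I$ and the first action of a shortest $U$-path to a far point. Give $\top$ credit zero. This is a plan containing $\langle q,t\rangle$.

Apply Lemma 2 to each such state and take a disjoint union. We obtain one plan that contains every $\langle q,t\rangle$ and has credits bounded by a small number $K$.

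*A guard family.* Define the small quantities
$$n=2RD+R^m+1,\qquad j=R+c\gamma(n),\qquad K_1=j+j\|\Delta\|+\gamma(n),$$
$$x^*=(q_0,(K_1+K+RD)\mathbf 1).$$
By Lemma 3(c), there is a closed $I$-path $\omega$ from $x^*$ through $x^*+R\Delta$. It has at most $2RD$ steps and stays at least $K_1+K$ on $I$. Its steps from far points are $U$-steps by Lemma 3(a).

We build a set $F$ of pairs of a point and a plan node. For each step of $\omega$ that uses an action $t$ at a near point $x$, include a pair $(x,\pi)$ where $\pi$ has state $\langle\bar x,t\rangle$. Include such a pair for $x^*$ and $t_0$ as well. Then close $F$ under the arcs of the plan: if $(x,\pi)\in F$ and the outcome $o$ leads from $\pi$ to a non-target node $\pi'$, include $(x+o,\pi')$. If it leads to a target node, call $x+o$ an *exit*.

All pairs in $F$ satisfy $x|_I\ge v_\pi+K_1\mathbf 1$. Hence every exit is far and is at least $K_1$ on $I$. Put
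$$V_t=U_t\cup\{x\mid(x,\pi)\in F\text{ for some }\pi\text{ with move }t\}.$$
This is a guard family, and $\omega$ is a $V$-path. Every point occurring in $F$ is $V$-reachable from $x^*$. After any step supplied by $F$, the plan gives a $V$-path to an exit. To prove that $V$ is reversible, it therefore suffices to prove
$$y\sim x^*+R\Delta\quad\text{for every exit }y.\tag{5}$$

*Returning from an exit.* For $0\le i\le j$, the point $y+i\Delta$ is far and is at least $R$ on $I$. The same holds for $x^*+i\Delta$ when $R\le i\le j$. By (3) and Lemma 3(d),
$$y\sim y+j\Delta,\qquad x^*+R\Delta\sim x^*+j\Delta.\tag{6}$$

An $I$-path leads from $x^*$ to $y$ through a prefix of $\omega$ and then through near points. It has at most $n$ different restrictions outside $I$. Write $y-x^*=e+h_1+\cdots+h_l$ as in Lemma 4, and consider the points
$$z_{-1}=x^*+j\Delta,\qquad z_i=x^*+j\Delta+e+h_1+\cdots+h_i\quad(0\le i\le l).$$
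We have $z_l=y+j\Delta$ and $h_i\in\Lambda_I(x^*)$, so all these points are $\sim_I$-equivalent. Consecutive points are at distance at most $\gamma(n)$.

Outside $I$, each point agrees with $x^*+j\Delta$ or with $y+j\Delta$. Its entry at $p_0$ is thus at least $j$. On $I$, the points $z_{-1}$, $z_0$ and $z_l$ are at least $j$ by the choice of $K_1$. The remaining points lie coordinatewise between $z_0$ and $z_l$, because the $h_i$ lie in one orthant.

Since $j\ge H+c\gamma(n)$, Lemma 3(d) gives $x^*+j\Delta\sim y+j\Delta$. Together with (6), this proves (5). Hence $V$ is reversible and $x^*\in U_{t_0}$. ∎

**Theorem 2.** In every action system with $m$ places, all minimal elements of all $U_t$ have norm at most $\nu^{2^{\mathrm{poly}(m)}}$.

*Proof:* By Lemmas 5–7, if $H\ge\nu$ bounds every proper superset of $I$, then $H^{2^{\mathrm{poly}(m)}}$ bounds $I$. For $I=P$, the hypothesis is vacuous, and we take $H=\nu$. After $m+1$ rounds, in decreasing order of $|I|$, we obtain a bound $\nu^{2^{\mathrm{poly}(m)}}$ for $I=\emptyset$. By Definition 7, it bounds the minimal elements of every $U_t$. ∎

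## VI. Enforcing Reversibility, Liveness and Boundedness

### A. Computing the Supervisor

Let $K\ge\nu$ be the bound of Theorem 2. The $U$-steps are exactly the firings of the Petri net with transitions
$$g\to g+o\qquad(g\text{ minimal in }U_t,\ o\in O_t).\tag{7}$$
Its weights are at most $2K$. By Proposition 1, every $U$-step can be undone in at most $\ell=\nu^{2^{\mathrm{poly}(m)}}$ $U$-steps.

**Algorithm 1: Computation of the minimal guards**

1. For each $t$, set $G_t:=\{x\in\{0,\ldots,K\}^P\mid x\ge pre_t\}$.
2. Look for $t$, $x\in G_t$ and $o\in O_t$ such that the family $({\uparrow}G_r)_r$ has no path of at most $\ell$ steps from $x+o$ to $x$.
3. If such a triple exists, delete $x$ from $G_t$ and return to step 2.
4. Output the minimal elements of each $G_t$.

**Proposition 5.** Algorithm 1 computes the minimal elements of all $U_t$ in time $\nu^{2^{\mathrm{poly}(m)}}$.

*Proof:* As long as each $G_t$ contains $U_t\cap\{0,\ldots,K\}^P$, we have $U_t\subseteq{\uparrow}G_t$. By the choice of $\ell$, no element of $U_t$ is then deleted. At termination, every step from a point of $G_t$ can be undone. By translation, so can every step from ${\uparrow}G_t$. The final family is therefore reversible and equals $U$.

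There are at most $\nu(K+1)^m$ deletions, and each path search visits at most $(2\nu\ell+1)^m$ points. ∎

**Theorem 3.** Let $N$ be a net whose uncontrollable transitions are free, let $M_0$ be a marking, and let $T'\subseteq T$. The following can be done in doubly exponential time.

(a) Decide whether a reversible $T'$-live supervisor exists and, if so, compute the maximally permissive one.

(b) If the subnet induced by $T_u$ is acyclic, decide whether a bounded reversible $T'$-live supervisor exists.

*Proof:* (a) We claim that a supervisor exists exactly when (1) holds and $[M_0]$ meets $U_t$ for each $t\in T'$. Necessity follows because the family (2) is contained in $U$. Conversely, under these conditions $S^*$ is reversible and $T'$-live, and it is maximally permissive by Theorem 1.

Compute $U$ by Proposition 5. Condition (1) is then a comparison of vectors. The other conditions are coverability questions in the net (7). By Proposition 2, a search of depth $\nu^{2^{\mathrm{poly}(m)}}$ decides them. It visits only doubly exponentially many markings.

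(b) Let $W$ be the union of the reversible families all of whose sets are finite. To compute $W$, form an action system on two copies of $P$, in which $t$ has precondition $(pre_t,\nu\mathbf 1)$ and outcomes $(o,-o)$ for $o\in O_t$. Let $U'$ be its greatest reversible family.

Each class of $U'$ is finite, since the sum of the two copies is constant. The restriction of $U'$ to a class thus projects to a finite reversible family. Conversely, a finite reversible family lifts to the doubled system by $x\mapsto(x,k\mathbf 1-x)$, with $k$ large. Hence $W_t$ is the projection of $U'_t$. It is upward closed, and Proposition 5 computes its minimal elements.

We claim that the required supervisor exists exactly when

- $M_0\in W_u$ for every $u\in T_u$ enabled at $M_0$, and
- for every $t\in T'$, a $W$-path leads from $M_0$ into $W_t$.

These conditions are tested as in (a). They are necessary because the family (2) of a bounded supervisor is finite.

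For sufficiency, the conditions are witnessed by finitely many memberships in the sets $W_t$. A single finite reversible family $V$ contains them all. The points $V$-reachable from $M_0$ form a finite component $E$ satisfying the hypothesis of Lemma 1. Every $t\in T'$ is safe somewhere in $E$.

The component $\widehat E$ is finite, since the uncontrollable subnet is acyclic and has no source transition. Permit a controllable firing exactly when it leads into $\widehat E$. The closed loop stays in $\widehat E$ and contains all its safe steps. It is therefore bounded, reversible and $T'$-live. ∎

**Remark 1.** The running time is $\nu^{2^{\mathrm{poly}(m)}}$ times a polynomial in the bit length of $M_0$. For a fixed number of places, it is polynomial in the number of transitions, the largest arc weight and that bit length. □

### B. A Matching Lower Bound

**Theorem 4.** Both decision problems of Theorem 3 are 2EXPTIME-complete. They are hard already when $T'=\emptyset$, the uncontrollable subnet is acyclic, and every uncontrollable transition consumes one token.

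*Proof:* An *energy game* is played on the same kind of graph as a bounding game. Starting from a vertex $v_0$ with a given credit $b\in\mathbb N^d$, Player 1 must keep $b$ plus the total weight nonnegative forever. Deciding the winner is 2EXPTIME-hard [15]; see [11].

Use counter places $c_1,\ldots,c_d$, places $s,f$, places $p_v,r_v$ for each vertex, and a place $p_e$ for each edge. Let $M_0=s$. For an edge $e=(v,\delta,v')$, let $\delta^+$ and $\delta^-$ be the positive and negative parts of $\delta$, and add
$$p_v\to p_e,\qquad p_e+\delta^-\to r_{v'}+\delta^+.$$
The first transition is controllable exactly when Player 1 owns $v$. The second is controllable. Add the uncontrollable transitions
$$s\to p_{v_0}+b,\qquad r_v\to p_v,\qquad r_v\to f,$$
and the controllable transitions $c_i\to0$ and $f\to s$. The stated restrictions hold.

Suppose that Player 1 wins. At her vertices, the supervisor permits a winning edge. At $p_e$, it first lowers the counters to a minimal vector from which taking $e$ is winning, and then permits the update. At $f$, it empties the counters and then permits $f\to s$. This supervisor is bounded by Dickson's lemma. It is reversible because $f$ can be reached after every update.

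Conversely, let a supervisor be reversible, and suppose that its closed loop reaches $p_v+x$. To return to $M_0$, it must complete some edge $(v,\delta,v')$. If Player 2 owns $v$, it must be able to complete every such edge. It cannot then disable $r_{v'}\to p_{v'}$, so the closed loop reaches $p_{v'}+x'$ with $0\le x'\le x+\delta$. Player 1 can therefore remain forever above configurations reached by the closed loop, starting from $(v_0,b)$. ∎

### C. Limits of Decidability

The two constructions below use known ways of checking a claim that a counter is zero: by an uncontrollable synchronization, as in [8], and by a separate checking branch, as in [14].

**Theorem 5.** The existence of a nonblocking supervisor is undecidable in each of the following cases.

(a) $\mathcal M_F=\{M_0\}$, and all but two uncontrollable transitions are free.

(b) Every uncontrollable transition consumes one token, and $\mathcal M_F$ is a single marking different from $M_0$.

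*Proof:* Halting is undecidable for deterministic two-counter machines started with empty counters [22]. The standard simulation empties a counter in every simulated step. We may thus assume that an infinite run takes zero branches infinitely often, and also that a halting run ends with empty counters.

Use a place for each state and counter. Let $M_0=s$, with an uncontrollable transition from $s$ to the initial state. Increments and decrements are controllable transitions $q\to q'+c_i$ and $q+c_i\to q'$. It remains to implement each zero branch on $c_i$, from a state $q$ to a state $q''$.

(a) Use controllable transitions $q\to z_q+y_i$ and $z_q+y_i\to q''$. Add the two uncontrollable transitions $y_i+c_i\to0$, and a controllable transition from the halting state to $s$. A false zero branch enables an uncontrollable firing into a deadlock, so a nonblocking supervisor never permits one. Such a supervisor therefore exists exactly when the faithful simulation returns to $M_0$, that is, when the machine halts.

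(b) Use a controllable transition $q\to z_q$ and uncontrollable transitions $z_q\to q''$ and $z_q\to k_i$. Add controllable transitions $k_i+c_{3-i}\to k_i$ and $k_i\to f$. The final marking has one token in $f$ and no others. It is reachable from $k_i$ exactly when $c_i$ is empty.

A nonblocking supervisor can therefore permit only faithful steps, and at each machine state it must permit the next step. If the machine halts, the closed loop reaches a deadlock that is not final. If the machine does not halt, the faithful simulation can always finish through a later zero branch. Hence a supervisor exists exactly when the machine does not halt. ∎

## VII. Case Study

Extend Example 1 by a controllable repair that requires $\alpha\ge1$ idle units:
$$t_3:p_3+\alpha p_1\to(\alpha+1)p_1.$$
The action $t_2$ has outcomes $C_{t_2}$ and $C_u$. Every other action has one outcome. The guards can be determined by hand.

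| Action | Only minimal element of its guard |
|---|---|
| $t_1$ | $(\alpha+1,0,0)$ |
| $u$ | $(\alpha,1,0)$ |
| $t_2$ | $(\alpha,1,1)$ |
| $t_3$ | $(\alpha,0,1)$ |

These guards admit exactly the steps with $M(p_1)\ge\alpha$ at both ends. They are reversible: $u$ and $t_3$ move all tokens to $p_1$, and $t_1$ and $u$ then restore any such marking with the same total.

To see that they are greatest, suppose that a class with more than one element contains a marking with $M(p_1)<\alpha$. Choose one that minimizes $M(p_1)$, and then $M(p_2)$. Action $t_3$ is disabled there. Action $t_1$ would lower $M(p_1)$. Actions $u$ and $t_2$ have the outcome $C_u$, which preserves $M(p_1)$ and lowers $M(p_2)$. No step can leave this marking, a contradiction.

By Theorem 1, a reversible supervisor exists exactly when $M_0(p_2)=0$ or $M_0(p_1)\ge\alpha$. The table gives the maximally permissive supervisor for all these initial markings. For $M_0=\lambda p_1$, all four transitions can also be kept live exactly when $\lambda\ge\alpha+2$.

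## VIII. Discussions

The motivation in [2] is to obtain supervisors more compact than a reachability graph. Under our assumptions, the supervisor is one finite list of markings, independent of the number of tokens. The closed loop is again a Petri net: each controllable transition is replaced by copies whose self-loops test its minimal guards.

Other final sets can be imposed in addition to reversibility. If some reversible supervisor is nonblocking for $\mathcal M_F$, then so is $S^*$, because $[M_0]$ meets $\mathcal M_F$. For the linear final sets of [2], this last condition reduces to reachability in the net (7), which is decidable [23]. Without reversibility, Theorem 5(b) applies. Among the reachable markings of that construction, the final one is defined by the single constraint $\sum_{p\ne f}M(p)\le0$.

Algorithm 1 establishes the complexity bound. Its constants are not optimized, and we make no claim about its practical performance.

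## IX. Conclusions and Future Work

For fully observed Petri nets with free uncontrollable transitions, enforcing nonblocking return to the initial marking is 2EXPTIME-complete, and the maximally permissive supervisor is computable. Liveness can be required at the same cost. So can boundedness in the existence problem, when the uncontrollable subnet is acyclic. Dropping freeness or changing the final marking leads to undecidability.

We leave open the case of exactly one uncontrollable transition that is not free, and supervision under partial observation.

## References

[1] P. J. Ramadge and W. M. Wonham. Supervisory control of a class of discrete event processes. *SIAM J. Control Optim.*, 25(1):206–230, 1987.

[2] C. Gu, Z. Ma, Z. Li, and A. Giua. Verification of nonblockingness in bounded Petri nets with minimax basis reachability graphs. arXiv:2003.14204, 2020.

[3] C. Gu, Z. Ma, Z. Li, and A. Giua. Non-blockingness verification of bounded Petri nets using basis reachability graphs. Extended version, arXiv:2103.02475, 2021.

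[4] P. Jančar and J. Leroux. On the home-space problem for Petri nets and its Ackermannian complexity. *Log. Methods Comput. Sci.*, 2024. arXiv:2207.02697.

[5] A. Giua and F. DiCesare. Blocking and controllability of Petri nets in supervisory control. *IEEE Trans. Autom. Control*, 39(4):818–823, 1994.

[6] A. Ghaffari, N. Rezg, and X. Xie. Design of a live and maximally permissive Petri net controller using the theory of regions. *IEEE Trans. Robot. Autom.*, 19(1):137–141, 2003.

[7] M. V. Iordache and P. J. Antsaklis. Design of T-liveness enforcing supervisors in Petri nets. *IEEE Trans. Autom. Control*, 48(11), 2003.

[8] R. S. Sreenivas. On the existence of supervisory policies that enforce liveness in discrete-event dynamic systems modeled by controlled Petri nets. *IEEE Trans. Autom. Control*, 42(7), 1997.

[9] R. S. Sreenivas. On the existence of supervisory policies that enforce liveness in partially controlled free-choice Petri nets. *IEEE Trans. Autom. Control*, 57(2), 2012.

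[10] E. Salimi, N. Somnath, and R. S. Sreenivas. A software tool for live-lock avoidance in systems modelled using a class of Petri nets. *Int. J. Comput. Sci. Eng. Appl.*, 2015.

[11] M. Jurdziński, R. Lazić, and S. Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. In *ICALP*, 2015. Numbering as in arXiv:1502.06875.

[12] T. Colcombet, M. Jurdziński, R. Lazić, and S. Schmitz. Perfect half space games. In *LICS*, 2017.

[13] P. A. Abdulla, R. Ciobanu, R. Mayr, A. Sangnier, and J. Sproston. Qualitative analysis of VASS-induced MDPs. In *FoSSaCS*, 2016.

[14] P. Lincoln, J. Mitchell, A. Scedrov, and N. Shankar. Decision problems for propositional linear logic. *Ann. Pure Appl. Logic*, 56:239–311, 1992.

[15] J.-B. Courtois and S. Schmitz. Alternating vector addition systems with states. In *MFCS*, 2014.

[16] C. Liu, A. Kondratyev, Y. Watanabe, J. Desel, and A. Sangiovanni-Vincentelli. Schedulability analysis of Petri nets based on structural properties. *Fundam. Inform.*, 86(3), 2008.

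[17] J. Leroux. Vector addition system reversible reachability problem. *Log. Methods Comput. Sci.*, 9(1:05), 2013.

[18] J. Leroux. Distance between mutually reachable Petri net configurations. In *FSTTCS*, 2019.

[19] J. Leroux. Compiling Petri net mutual reachability in Presburger. arXiv:2210.09931, 2022.

[20] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.*, 6(2):223–231, 1978.

[21] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[22] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[23] E. W. Mayr. An algorithm for the general Petri net reachability problem. *SIAM J. Comput.*, 13(3):441–460, 1984.
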